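# Error Localization and the Limits of the Diagonal-Secant Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagonal-secant update is known to raise the guaranteed r-order of the successive element correction method on band problems, provided that every component of every late step is at least $\theta$ times the largest one. We show that this proviso cannot be removed, and that it is exceptional for large semilinear problems. Let the objective be a banded quadratic plus a separable $C^4$ term, with a positive definite Hessian and nonzero third derivatives at the minimizer. For almost every nearby starting pair, the error directions of the unsafeguarded update converge to an exponentially localized three-cycle. The decay bound depends only on the half bandwidth $\beta$ and a condition number $\kappa$. In dimensions above a constant times $\beta\sqrt\kappa\log(2/\theta)$, after an arbitrarily small random perturbation of the separable term, a nonterminating convergent run that satisfies the proviso has probability zero. For every $\beta$ and $\theta$ we also give problems, and an open set of starting points, on which the update leaves the r-order exactly unchanged.

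**Keywords.** Unconstrained optimization, diagonal-secant update, band Hessian, order of convergence, higher-order power method.

**AMS(MOS) subject classification.** 65K10, 65H10.

**Abbreviated Title.** Limits of the diagonal-secant update.

## 1. Introduction.

We consider the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where the Hessian $H(x)$ has half bandwidth $\beta\ge1$, and iterations of the form

$$x^{k+1}=x^k+s^k,\qquad \bar B^ks^k=-g(x^k), \tag{1.2}$$

where $g=\nabla f$ and $\bar B^k$ is a symmetric band matrix. Let $\tau_m$ denote the positive root of $t^m-t^{m-1}-1=0$.

The direct method of Powell and Toint [14] estimates a band Hessian from $p=2\beta+1$ groups of columns; see also Coleman and Moré [3]. Li's successive element correction method (CMEC) [10] refreshes one group per iteration and has r-order at least $\tau_p$. In [11], Li also adjusts the diagonal to satisfy the secant equation. The resulting method (DSCMEC) adjusts the $i$-th diagonal element only if

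$$|s_i^{k-1}|\ge\theta\|s^{k-1}\|_\infty, \tag{1.3}$$

where $0<\theta<1$ is fixed. The main theorem of [11] raises the r-order to $\tau_{p-1}$, assuming that (1.3) holds for all $i$ and all large $k$.

This assumption concerns the run and not the problem. With the value $\theta=10^{-8}$ used in [11], it looks harmless. We show that the update itself works against it. We study semilinear problems, in which only the diagonal of the Hessian varies, with $H(x^*)$ positive definite and all third derivatives $\partial_i^3f(x^*)$ nonzero. Let $\kappa\ge\|H(x^*)\|_\infty/\lambda_{\min}(H(x^*))$ and put

$$\Lambda=\beta+\lceil2\beta\sqrt\kappa\,\rceil,\qquad n_0=2\Lambda\left(\lceil\log_2(3/\theta)\rceil+2\right). \tag{1.4}$$

For example, $n_0=310$ when $\beta=1$, $\kappa=3$ and $\theta=10^{-8}$. We prove three results.

1. Without the safeguard, and for almost every starting pair near $x^*$, the error becomes exponentially localized. On every third late step, fewer than $n_0$ components satisfy (1.3), however large $n$ is (Theorem 3.4).
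2. If $n\ge n_0$ and the problem receives an arbitrarily small random perturbation, then there is probability zero that DSCMEC converges to $x^*$, without terminating, while satisfying Li's assumption (Theorem 3.5).
3. For every $\beta$ and $\theta$ there are explicit problems on which, from an open set of starting points, CMEC and DSCMEC both have r-order exactly $\tau_p$ (Theorem 4.2). Thus the unconditional estimate in [11] is the best possible, even for band problems.

Secant methods are known to suffer when their steps degenerate; see Gragg and Stewart [6] and, for sparse systems, Carlsson and Cary [2]. We know of no earlier result showing that the steps of a diagonal update localize for almost every start.

Our starting point is that the normalized errors asymptotically follow the higher-order power method [5], applied to the third derivative of $f$. Several of the tools we then use are borrowed. Uschmajew [15] proved convergence of that method from the Łojasiewicz inequality, and Lemma 3.1 is a perturbed version of this argument; see also [1]. Lemma 3.2 combines the reasoning of the Ostrowski–Reich theorem [16] with the saddle-avoidance principle of Lee et al. [9]. Lemma 3.3 uses the IMS localization identity [4] and an iteration like that of Gromov and Milman [7]. The random perturbations are in the spirit of prevalence [8], and Lemma 4.1 is a monotone convergence argument of the kind in [13].

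Section 2 recalls the method and specializes it to semilinear problems. Section 3 proves the localization results, and Section 4 gives the example.

We write $u\circ v$ for the componentwise product and $\|u\|_A=(u^TAu)^{1/2}$. Quotients and inequalities of vectors are componentwise. A *null set* has Lebesgue measure zero. Constants in $O(\cdot)$ and $\asymp$ may depend on the problem and the run, but not on $k$. A sequence has *r-order exactly* $\tau$ if $-\log\|x^k-x^*\|\asymp\tau^k$ for large $k$.

## 2. The DSCMEC method on semilinear problems.

Let $c_l=\{j: j\equiv l \pmod p\}$.

**ALGORITHM 2.1 (DSCMEC).** *Given $x^0$ and a symmetric band matrix $B^0$, take the step (1.2) with $\bar B^0=B^0$. At iteration $k\ge1$:*

1. *Let $l\equiv k\pmod p$. Choose $h^k\ne0$ and set $d^k=h^k\sum_{j\in c_l}e_j$.*
2. *Obtain $B^k$ from $B^{k-1}$ by setting $b_{ij}^k=b_{ji}^k=(g_i(x^k+d^k)-g_i(x^k))/h^k$ for $j\in c_l$ and $|i-j|\le\beta$.*
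3. *Obtain $\bar B^k$ from $B^k$ as follows. For each $i$ satisfying (1.3), add $(g(x^k)-g(x^{k-1})-B^ks^{k-1})_i/s_i^{k-1}$ to the $i$-th diagonal element.*
4. *Take the step (1.2).*

The CMEC method omits step 3 and uses $\bar B^k=B^k$. The following statement is quoted for comparison only.

**THEOREM 2.1 (Li [11, Theorems 2.3, 3.2 and 3.6]).** *Let $g(x^*)=0$, let $H(x^*)$ be nonsingular, and let $H$ be Lipschitz continuous near $x^*$. Suppose that $|h^k|\le C\|g(x^k)\|$ and that $(x^0,B^0)$ is close enough to $(x^*,H(x^*))$. Then both methods converge with r-order at least $\tau_p$. If (1.3) holds for all $i$ and all large $k$, then DSCMEC has r-order at least $\tau_{p-1}$.*

**ASSUMPTION 2.2.** *The objective is $f(x)=\frac12x^TMx+\sum_i\phi_i(x_i)$, where $M$ is symmetric with half bandwidth $\beta$ and $\phi_i\in C^4(R)$. At a stationary point $x^*$, the matrix $A=H(x^*)$ is positive definite, and $t_i=\phi_i'''(x_i^*)/2\neq0$ for all $i$.*

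We translate $x^*$ to the origin. Then

$$g(x)=Ax+\psi(x),\qquad \psi(x)_i=\psi_i(x_i),\qquad \psi_i(0)=\psi_i'(0)=0,\quad \psi_i''(0)=2t_i.$$

Brackets will denote divided differences, taken componentwise.

Step 2 finds off-diagonal elements exactly. Hence $\bar B^k=A+\operatorname{diag}(\delta^k)$ for $k\ge p$, and for all $k$ if $B^0-A$ is diagonal. For $k\ge p$,

$$\delta_i^k=\begin{cases}\psi_i[x_i^{k-1},x_i^k]&\text{if (1.3) holds},\\ \psi_i[x_i^j,x_i^j+h^j]&\text{otherwise},\end{cases} \tag{2.1}$$

where $j\in(k-p,k]$ is the last iteration at which column $i$ was refreshed. The step (1.2) becomes

$$Ax^{k+1}+\psi(x^k)+\delta^k\circ(x^{k+1}-x^k)=0. \tag{2.2}$$

If (1.3) holds for every $i$, this reads

$$x^{k+1}=\left(A+\operatorname{diag}\psi[x^{k-1},x^k]\right)^{-1}\left(\psi[0,x^{k-1},x^k]\circ x^{k-1}\circ x^k\right). \tag{2.3}$$

We call (2.3) the *pure iteration*. With confluent divided differences, its right side is a $C^1$ function of $(x^{k-1},x^k)$ near the origin.

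## 3. Localization of the error.

Assumption 2.2 is in force throughout this section. Let $U$ be a small open ball about $0$ in the norm $\|\cdot\|_A$. Its radius depends only on $A$, $t$ and a local bound for $|\psi_i'''|$. For $(x^0,x^1)\in U^2$, the pure iteration satisfies

$$\|x^{k+1}\|_A\le C\|x^{k-1}\|_A\|x^k\|_A\le\tfrac12\|x^k\|_A. \tag{3.1}$$

It therefore converges superlinearly. Define

$$u^k=\frac{x^k}{\|x^k\|_A},\qquad N(u,v)=A^{-1}(t\circ u\circ v),\qquad T(u,v,w)=\sum_it_iu_iv_iw_i.$$

Thus $T(u,v,w)=\langle N(u,v),w\rangle_A$. A *critical triple* consists of $A$-unit vectors $v_0,v_1,v_2$ such that, for some $\sigma>0$,

$$N(v_0,v_1)=\sigma v_2,\qquad N(v_1,v_2)=\sigma v_0,\qquad N(v_2,v_0)=\sigma v_1. \tag{3.2}$$

**LEMMA 3.1.** *Let $(x^0,x^1)\in U^2$ and $x^0\circ x^1\ne0$. Then the pure iteration never reaches $0$, the limits $v_j=\lim_m u^{3m+j}$ exist and form a critical triple, and*

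$$\|x^{k+1}\|_A/(\|x^k\|_A\|x^{k-1}\|_A)\to\sigma>0.$$

*Proof.* Put $\varepsilon_k=\|x^{k-1}\|_A+\|x^k\|_A$ and $\sigma_k=\|N(u^{k-1},u^k)\|_A$. By (3.1), $\varepsilon_k$ decays faster than any geometric sequence. Since no $t_i$ vanishes, (2.3) gives

$$\frac{x^{k+1}}{\|x^{k-1}\|_A\|x^k\|_A}=N(u^{k-1},u^k)+O(\varepsilon_k\sigma_k). \tag{3.3}$$

So if $\sigma_k>0$, then $x^{k+1}\neq0$ and

$$N(u^{k-1},u^k)=\sigma_k\left(u^{k+1}+O(\varepsilon_k)\right). \tag{3.4}$$

Let $F_k=T(u^{k-1},u^k,u^{k+1})$ and $\Delta_k=\|u^{k+1}-u^{k-2}\|_A$. Taking inner products in (3.4), and using the symmetry of $T$, we get

$$F_k=\sigma_k(1+O(\varepsilon_k)),\qquad F_{k-1}=\sigma_k\left(1-\tfrac12\Delta_k^2+O(\varepsilon_k)\right).$$

The Cauchy–Schwarz inequality gives $\sigma_{k+1}\ge F_k\ge(1-C\varepsilon_k)\sigma_k$, and we choose $U$ so that $C\varepsilon_k\le1/2$. Since $\sigma_1>0$, the bounded sequence $\sigma_k$ stays away from zero. Moreover,

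$$F_k-F_{k-1}=\tfrac12\sigma_k\Delta_k^2+O(\varepsilon_k). \tag{3.5}$$

Hence $F_k$ and $\sigma_k$ have a common limit $\sigma>0$, and $\sum\Delta_k^2<\infty$.

Regard $T$ as a function on the product of three $A$-unit spheres. We have

$$N(u^{k-1},u^{k+1})=N(u^{k-2},u^{k-1})+O(\Delta_k),$$
$$N(u^k,u^{k+1})=N(u^{k-3},u^{k-2})+O(\Delta_{k-1}+\Delta_k).$$

By (3.4), the gradient of $T$ at $(u^{k-1},u^k,u^{k+1})$ is therefore $O(\Delta_{k-1}+\Delta_k+\varepsilon_{k-2})$.

We use the Łojasiewicz inequality [12]. For a real analytic function $T$ on a compact analytic manifold and a number $\sigma$, there are $\gamma\in[1/2,1)$ and $C$ such that $|T-\sigma|^\gamma\le C\|\operatorname{grad}T\|$ wherever $|T-\sigma|$ is small enough. Set

$$R_k=2^{-k}+\sum_{j\ge k}\Delta_j^2,\qquad m_k=R_{k-1}-R_{k+1}.$$

For large $k$ the gradient is $O(\sqrt{m_k})$. Summing (3.5) then gives

$$R_{k-1}\le C\left(m_k+|\sigma-F_k|\right)\le C'm_k^{1/(2\gamma)}.$$

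By the concavity of $R\mapsto R^{1-\gamma}$,

$$\Delta_k\le\sqrt{m_k}\le C''m_kR_{k-1}^{-\gamma}\le\frac{C''}{1-\gamma}\left(R_{k-1}^{1-\gamma}-R_{k+1}^{1-\gamma}\right).$$

Thus $\sum\Delta_k<\infty$ and the three limits exist. The remaining assertions follow from (3.3) and (3.4). ∎

For a critical triple and $\xi=(\xi_0,\xi_1,\xi_2)\in R^{3n}$, define

$$Q(\xi)=\sum_j\|\xi_j\|_A^2-\frac2\sigma\left(T(\xi_0,\xi_1,v_2)+T(\xi_0,v_1,\xi_2)+T(v_0,\xi_1,\xi_2)\right).$$

Let $\mathcal T$ be the space of $\xi$ with $\langle\xi_j,v_j\rangle_A=0$ for $j=0,1,2$. The triple is *stable* if $Q\ge0$ on $\mathcal T$, and *unstable* otherwise.

**LEMMA 3.2.** *The pairs in $U^2$ whose limit triple is unstable form a null set.*

*Proof.* Fix an unstable triple, and let $\Psi(u,v)=(v,N(u,v)/\|N(u,v)\|_A)$. Then $\Psi^3$ fixes $(v_0,v_1)$. We first show that its derivative there has spectral radius greater than one.

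This derivative performs the replacement

$$\xi_2\leftarrow\sigma^{-1}\left(N(\xi_0,v_1)+N(v_0,\xi_1)\right),$$

followed by the analogous replacements of $\xi_0$ and $\xi_1$. By (3.2), these preserve $\mathcal T$, so the normalization contributes nothing further. Each replacement minimizes $Q$ over one block. If the three together send $\xi$ to $\xi'$, then

$$Q(\xi')=Q(\xi)-\|\xi'-\xi\|^2,\qquad\text{where }\|\xi\|^2=\sum_j\|\xi_j\|_A^2.$$

Write $Q(\xi)=\langle S\xi,\xi\rangle$ with $S$ self-adjoint on $\mathcal T$. Each block of the gradient of $Q$ vanishes just after that block is replaced, so $\|S\xi\|\le C\|\xi'-\xi\|$. Since $S$ is invertible on its range, $|Q(\xi)|\le C\|S\xi\|^2$. Hence $Q(\xi)<0$ implies $Q(\xi')\le(1+c)Q(\xi)$ for a fixed $c>0$. The iterates of such a $\xi$ grow geometrically. As $\xi'$ depends only on $(\xi_0,\xi_1)$, the claim follows.

Next write $x^{k-1}=\rho u$ and $x^k=\rho\nu v$, with $u,v$ $A$-unit vectors. The pure iteration becomes

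$$\Phi(\rho,\nu,u,v)=\left(\rho\nu,\ \rho\|y\|_A,\ v,\ y/\|y\|_A\right),$$

where

$$y=\left(A+\operatorname{diag}\psi[\rho u,\rho\nu v]\right)^{-1}\left(\psi[0,\rho u,\rho\nu v]\circ u\circ v\right).$$

This map is $C^1$ wherever $y\neq0$, including at $\rho=\nu=0$. The set $\rho=\nu=0$ is invariant, and $\Phi=\Psi$ on it. So $\Phi^3$ fixes $z^*=(0,0,v_0,v_1)$, and its derivative $L$ there has an eigenvalue of modulus greater than one.

In a chart at $z^*$, split the space into $L$-invariant subspaces $E_+\ne\{0\}$ and $E_-$. Choose norms so that $L$ expands $E_+$ by at least $\lambda_+$ and has norm at most $\lambda_-$ on $E_-$, where $1\le\lambda_-<\lambda_+$. Use the maximum of the two norms. On a small open ball $V$ about $z^*$, the map $\Phi^3-L$ has a Lipschitz constant $\epsilon<(\lambda_+-\lambda_-)/2$.

Suppose that two $\Phi^3$-orbits stay in $V$, and that the $E_+$ part of their difference exceeds the $E_-$ part. This inequality persists, and the $E_+$ part grows by a factor of at least $\lambda_+-\epsilon>1$ at each step, which is impossible. The points whose orbits stay in $V$ therefore lie on a Lipschitz graph over a subset of $E_-$, and form a null set.

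Countably many such balls cover all the points $z^*$ arising from unstable triples. By (3.1), $\rho$ and $\nu$ tend to zero along every orbit. So an orbit with an unstable limit triple eventually enters one of countably many null sets.

It remains to show that the map $(x^{k-1},x^k)\mapsto(x^k,x^{k+1})$ pulls null sets back to null sets. Differentiating (2.2) gives

$$\frac{\partial x^{k+1}}{\partial x^{k-1}}=-(\bar B^k)^{-1}\operatorname{diag}\left(s^k\circ\psi[x^{k-1},x^{k-1},x^k]\right).$$

For small $U$, the map is thus a local diffeomorphism except where some $s_i^k=0$. That exceptional set is null. Indeed, $(\delta^k,g(x^k))$ are local coordinates on $U^2$, and for fixed $\delta^k$ the equation $s_i^k=0$ defines a hyperplane in $g(x^k)$. ∎

The next lemma is where the band structure enters. A spread-out triple is unstable because weight can be shifted from one of its ends to the other.

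**LEMMA 3.3.** *Let $(v_0,v_1,v_2)$ be stable. Put $w_i=\sum_j(v_j)_i^2$ and $W=\sum_iw_i$. There is an index $i_0$ such that*

$$\sum_{|i-i_0|\ge(m+1)\Lambda}w_i\le4^{-m}W,\qquad m=0,1,2,\dots \tag{3.6}$$

*Proof.* By (3.2), the number $\mu_i=(v_j)_i(Av_j)_i$ does not depend on $j$. It equals $t_i(v_0)_i(v_1)_i(v_2)_i/\sigma$.

For $\chi\in R^n$, let $q(\chi)=Q(\chi\circ v_0,\chi\circ v_1,\chi\circ v_2)$. This argument of $Q$ lies in $\mathcal T$ exactly when $\sum_i\chi_i\mu_i=0$. Also,

$$q(\chi)=\sum_j\|\chi\circ v_j\|_A^2-6\sum_i\chi_i^2\mu_i.$$

For each $v\in\{v_0,v_1,v_2\}$, the symmetry of $A$ gives

$$\sum_i\chi_i^2\mu_i=\|\chi\circ v\|_A^2+\frac12\sum_{i,i'}A_{ii'}(\chi_i-\chi_{i'})^2v_iv_{i'}.$$

Substituting this identity and using $2|v_iv_{i'}|\le v_i^2+v_{i'}^2$, we obtain

$$q(\chi)\le-\lambda_{\min}(A)\sum_iw_i\left(\chi_i^2-\kappa\max_{|i'-i|\le\beta}(\chi_i-\chi_{i'})^2\right). \tag{3.7}$$

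Suppose that $\chi$ and $\chi'$ have supports more than $\beta$ apart. Then $q(a\chi+b\chi')=a^2q(\chi)+b^2q(\chi')$, and some $(a,b)\neq0$ satisfies $\sum_i(a\chi_i+b\chi_i')\mu_i=0$. By stability, $q(\chi)$ and $q(\chi')$ cannot both be negative.

Let $\ell=\Lambda-\beta$, so that $\kappa(\beta/\ell)^2\le1/4$. For an integer $j$, let $\chi^{j,-}$ equal $1$ for $i\le j$, decrease linearly to $0$ at $i=j+\ell$, and vanish afterwards. Put $W^-(j)=\sum_{i\le j}w_i$. Then (3.7) gives

$$q(\chi^{j,-})\le-\lambda_{\min}(A)\left(W^-(j)-\tfrac14W^-(j+\Lambda)\right). \tag{3.8}$$

Define $\chi^{j,+}$ and $W^+(j)=\sum_{i\ge j}w_i$ by reflection. They satisfy the reflected inequality.

Choose $i_0$ with $W^-(i_0)\ge W/2$ and $W^+(i_0)\ge W/2$. Then $q(\chi^{i_0,+})<0$. For $j\le i_0-2\Lambda$, the supports of $\chi^{j,-}$ and $\chi^{i_0,+}$ are more than $\beta$ apart, so $q(\chi^{j,-})\ge0$. By (3.8), $W^-(j)\le W^-(j+\Lambda)/4$. Therefore

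$$W^-(i_0-(m+1)\Lambda)\le4^{-m}W^-(i_0-\Lambda)\le4^{-m}W/2.$$

The right tail is treated in the same way. ∎

**THEOREM 3.4.** *Under Assumption 2.2 there is a null set $Z\subset U^2$ such that, for every $(x^0,x^1)\in U^2\setminus Z$, the pure iteration has the following properties.*

(a) *The normalized errors $u^{3m+j}$ converge to a critical triple satisfying (3.6).*

(b) *For all large $k$ in one residue class modulo $3$, fewer than $n_0$ indices satisfy (1.3), where $n_0$ is given by (1.4).*

*Proof.* Let $Z$ consist of the pairs with $x^0\circ x^1=0$ and the pairs in Lemma 3.2. Lemmas 3.1 and 3.3 give (a).

By (3.6) with $m=1$, fewer than $4\Lambda$ indices carry weight at least $3W/4$. So one vector $v$ of the triple has $\|v\|_\infty^2\ge W/(16\Lambda)$.

Now take $m=\lceil\log_2(3/\theta)\rceil$. Each index with $|v_i|\ge\theta\|v\|_\infty$ has $w_i\ge\theta^2W/(16\Lambda)$. By (3.6), the number of such indices is at most

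$$2(m+1)\Lambda+16\Lambda\,4^{-m}\theta^{-2}\le2(m+1)\Lambda+\tfrac{16}9\Lambda<n_0.$$

Along one residue class, $s^{k-1}/\|x^{k-1}\|_A\to-v$. Every other index therefore violates (1.3) for all large $k$ in that class. ∎

For tridiagonal problems the size of $n_0$ is essentially right. Take $A=\operatorname{tridiag}(-1,2\cosh\gamma,-1)$ with $0<\gamma\le1$, and $\psi_i(x)=x^2$. We may use $\kappa=\coth^2(\gamma/2)\asymp\gamma^{-2}$. Column $j$ of $A^{-1}$ is positive. It is proportional to $\sinh(i\gamma)$ for $i\le j$ and to $\sinh((n+1-i)\gamma)$ for $i\ge j$.

Positive starting pairs give positive iterates. Each limit vector is then a nonnegative combination of these columns, so its smallest component is at least $\sinh\gamma/\sinh(n\gamma)$ times its largest. Hence (1.3) eventually holds for all $i$, on an open set of pairs, whenever $n\le\gamma^{-1}\log(\gamma/\theta)$. For $\theta\le\min(\gamma^2,1/2)$, this bound is within a constant factor of $n_0$.

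We now return to Algorithm 2.1. Earlier skipped updates might steer a run into the null set $Z$. We exclude this by a small random change of the problem.

Enumerate as $J_1,J_2,\dots$ the bounded open intervals with rational endpoints whose closures avoid $0$. Let $\omega_m$ be smooth, positive on $J_m$ and zero elsewhere. Given $\epsilon>0$, put

$$\tilde\psi_i=\psi_i+\sum_m\zeta_{im}\omega_m, \tag{3.9}$$

where the $\zeta_{im}$ are independent, have densities, and satisfy $|\zeta_{im}|\,\|\omega_m\|_{C^3}\le\epsilon2^{-m}$. The perturbation has $C^3$ norm at most $\epsilon$, and it leaves $x^*$, $A$ and $t$ unchanged. One ball $U$ serves for all outcomes.

**THEOREM 3.5.** *Let Assumption 2.2 hold and let $n\ge n_0$. Fix any deterministic rule for choosing $h^k$ from the values observed so far.*

(a) *For almost every $(x^0,\delta^0)$ near $(0,0)$, Algorithm 2.1 with $B^0=A+\operatorname{diag}(\delta^0)$ violates (1.3) at least once.*

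(b) *Fix any $x^0$ and $B^0$, and replace $\psi$ by (3.9). The following event has probability zero: the run converges to $x^*$ without reaching it, and (1.3) holds for all $i$ and all large $k$.*

*Proof.* (a) Let $x^0\ne0$. A run with no violation is a pure iteration, so $(x^0,x^1)\in Z$ by Theorem 3.4. All components of $s^0$ are nonzero, and (2.2) gives $\delta^0=-(Ax^1+\psi(x^0))/s^0$. Thus $(x^0,\delta^0)$ lies in a $C^1$ image of a null set.

(b) Suppose that the event occurs, with (1.3) valid for all $i$ and all $k\ge K_0\ge p$. From $K_0$ on, the run is a pure iteration and does not depend on the later points $x^k+d^k$. By (3.1) and (1.3), each $|x_i^k|$ is eventually positive and strictly decreasing to zero.

We can therefore choose $K>K_0$, with $x^k\in U$ for $k\geq K-1$, and disjoint intervals $I_i,I_i'$ from the list with the following properties. They contain $x_i^K$ and $x_i^{K+1}$ respectively. They contain the $i$-th coordinate of no other iterate, and of no point $x^k+d^k$ with $k<K_0$.

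There are countably many choices of $K_0$, $K$ and the intervals. Fix one, and restrict the event accordingly. Condition on all coefficients except the $2n$ belonging to these intervals. Let $\psi^\circ$ be $\tilde\psi$ with those $2n$ terms deleted, and let $g^\circ(x)=Ax+\psi^\circ(x)$.

On the event, $a=x^{K-1}$ and $b=x^K$ are determined by $\psi^\circ$, so they are fixed. Write

$$X=x^{K+1},\qquad Y=x^{K+2},\qquad P=\tilde\psi(b),\qquad P'=\tilde\psi(X).$$

The vector $P$ is an invertible affine function of the $n$ coefficients for the intervals $I_i$, and it determines $X$. Given $P$, the vector $P'$ is an invertible affine function of the other $n$ coefficients. It therefore suffices to show that the event confines $(P,P')$ to a null set.

Equation (2.2) at iterations $K$ and $K+1$, with the definition of the secant slopes, gives

$$\delta^K=-\frac{AX+\psi^\circ(a)}{X-a},\qquad P=\psi^\circ(a)+\delta^K\circ(b-a),$$

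$$\delta^{K+1}=-\frac{AY+P}{Y-b},\qquad P'=-AY-\delta^{K+1}\circ(Y-X),$$

$$\delta^{K+2}=\delta^{K+1}+\frac{g^\circ(Y)}{Y-X}. \tag{3.10}$$

No denominator vanishes on the event. In particular, $(P,P')$ is a smooth function of $(X,Y)$.

From the pair $(Y,x^{K+3})$ onward, the run is the pure iteration for $\psi^\circ$ and never violates (1.3). So this pair lies in the null set $Z$ belonging to $\psi^\circ$. As in (a), $(Y,\delta^{K+2})$ then lies in a fixed null set.

For almost every $Y\in U$, no component of $g^\circ(Y)$, $Y-a$ or $Y-b$ vanishes. For such a $Y$, (3.10) defines a rational map $X\mapsto\delta^{K+2}$. Near $X=Y$, its Jacobian is a bounded matrix plus $\operatorname{diag}(g_i^\circ(Y)/(Y_i-X_i)^2)$. Its determinant is therefore not identically zero, and the map pulls null sets back to null sets. By Fubini's theorem, $(X,Y)$ is confined to a null set, and hence so is $(P,P')$. ∎

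By (1.4), the event in (b) can have positive probability only if

$$\theta<24\cdot2^{-n/(2\Lambda)}.$$

The constants in the Hessian estimates of [11, Lemmas 3.1 and 3.5] exceed $1/\theta$. For fixed $\beta$ and $\kappa$, such a choice of $\theta$ makes them exponentially large in $n$.

## 4. An example with no gain in order.

The failure of an assumption need not invalidate the conclusion. We now show that in this case it can. Let $\lambda=1/(4\beta)$ and

$$f(x)=\frac12\sum_ix_i^2-\lambda\sum_{0<j-i\le\beta}x_ix_j+\frac13\sum_it_ix_i^3,\qquad t_i=(\lambda/2)^{2i}. \tag{4.1}$$

Here $x^*=0$ and $\psi_i(x)=t_ix^2$. We have $A=I-F$ with $F\ge0$ and $\|F\|_\infty\le1/2$, so we may take $\kappa=3$. For $\delta\ge0$, the Neumann series gives

$$0<\left((A+\operatorname{diag}\delta)^{-1}\right)_{ij}\le(A^{-1})_{ij}\le2\cdot2^{-|i-j|/\beta}. \tag{4.2}$$

We assume that

$$x^0>0,\quad g(x^0)>0,\quad B^0=H(x^0)+D,\quad 0<h^k\le C\|g(x^k)\|, \tag{4.3}$$

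where $D$ is a nonnegative diagonal matrix. The admissible points $x^0$ form an open set containing every positive multiple of $(1,\dots,1)$. The matrix $B^0$ may be the exact Hessian or its forward-difference estimate with positive steps.

Write $E_k=\|x^k\|_\infty$. By (2.1) and (2.2), for $k\ge p$,

$$(A+\operatorname{diag}\delta^k)x^{k+1}=r^k,\qquad r_i^k=t_ix_i^kz_i^k, \tag{4.4}$$

where

$$z_i^k=\begin{cases}x_i^{k-1}&\text{if element } i \text{ receives the secant update},\\ 2x_i^j+h^j-x_i^k&\text{otherwise},\end{cases}$$

with $j$ as in (2.1). Define the *lag* of $i$ to be $1$ in the first case and $k-j\in\{0,\dots,p-1\}$ in the second.

**LEMMA 4.1.** *Under (4.3), the iterates of CMEC and of DSCMEC are positive and decrease to $0$, and $E_{k+1}/E_k\to0$. Moreover,*

$$x_i^k\ge(\lambda-o(1))\,x_{i\pm1}^k. \tag{4.5}$$

*If $a_k$ is the largest lag at iteration $k$, then $E_{k+1}\asymp E_kE_{k-a_k}$.*

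*Proof.* We show by induction that $x^k>0$, $g(x^k)>0$ and $\delta^k\ge2t\circ x^k$. This is true for $k=0$. Suppose that it holds at $k$. By (4.2), $s^k<0$ and

$$x^{k+1}=(\bar B^k)^{-1}\left((\delta^k-t\circ x^k)\circ x^k\right)>0.$$

Also,

$$g(x^{k+1})=\left(t\circ(x^k+x^{k+1})-\delta^k\right)\circ s^k>0.$$

Each $\delta_i^{k+1}$ equals $t_i(x_i^k+x_i^{k+1})$, or $t_i(2x_i^j+h^j)$ with $j\le k+1$, or $\delta_i^0$. Each of these is at least $2t_ix_i^{k+1}$, which completes the induction.

The iterates thus converge and the matrices $\bar B^k$ are bounded, so the limit $x\ge0$ satisfies $g(x)=0$. Then $x^TAx+\sum t_ix_i^3=0$, whence $x=0$. It follows that $\delta^k\to0$. By (4.2) and (4.4), $E_{k+1}=O(E_kE_{k-p+1})=o(E_k)$.

Row $i$ of (4.4) gives $(1+\delta_i^k)x_i^{k+1}\ge\lambda x_{i\pm1}^{k+1}$, which is (4.5). In particular, $x_i^k\asymp E_k$ for every $i$. An index of lag $a$ therefore has $r_i^k\asymp E_kE_{k-a}$. The last assertion now follows from $r^k>0$ and (4.2). ∎

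**THEOREM 4.2.** *Let $\beta\ge1$, $0<\theta<1$ and $n\ge p$. Apply the two methods to (4.1) under the conditions (4.3).*

(a) *CMEC has r-order exactly $\tau_p$.*

(b) *If $n\ge4\beta\lceil\log_2(16/\theta)\rceil+3p$, then DSCMEC has r-order exactly $\tau_p$.*

(c) *If $\theta<\lambda^{n-1}$, then (1.3) holds for all $i$ and all large $k$, and DSCMEC has r-order exactly $\tau_2$.*

*Proof.* Suppose that $a_k=m-1$ for all large $k$, and put $L_k=-\log E_k$. Lemma 4.1 gives $|L_{k+1}-L_k-L_{k-m+1}|\le C$. Then $L_k-C$ is a supersolution, and $L_k+C$ a subsolution, of the recurrence $y_{k+1}=y_k+y_{k-m+1}$. Since $L_k\to\infty$, induction gives $L_k\asymp\tau_m^k$. So it suffices to determine $a_k$.

In (a), $a_k=p-1$. In (c), (4.5) and $s^k=-x^k+o(E_k)$ show that (1.3) eventually holds for all $i$, so $a_k=1$.

For (b), note that $a_k\ge1$, because the largest component of a step satisfies (1.3). The indices of lag $a_k$ fall into at most two classes: those that receive the secant update, and those that do not. In the first class, $z_i^k=x_i^{k-1}$. In the second,

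$$z_i^k=(1+o(1))\left(2x_i^{k-a_k}+h^{k-a_k}\right).$$

If $i<i'$ belong to the same class, (4.5) therefore gives

$$\frac{r_{i'}^k}{r_i^k}\le(1+o(1))\frac{t_{i'}}{t_i}\lambda^{-2(i'-i)}=(1+o(1))\,4^{-(i'-i)}. \tag{4.6}$$

Every index of smaller lag has $r_i^k=o(E_{k+1})$.

Let $J$ consist of the smallest index of each nonempty class, so that $|J|\le2$. By (4.4), $r_j^k\le(1+o(1))E_{k+1}$ for every $j$. Combining this with (4.2) and (4.6) gives

$$\frac{x_i^{k+1}}{E_{k+1}}\le\sum_{j\in J}\sum_{m\ge0}2\cdot2^{-(|i-j|-m)/\beta}4^{-m}+o(1)\le4\sum_{j\in J}2^{-|i-j|/\beta}+o(1).$$

Put $w=\beta\lceil\log_2(16/\theta)\rceil$. At every index whose distance from $J$ is at least $w$, the right side is at most $\theta/2+o(1)$. Since $n\ge4w+3p$, there are $p$ consecutive such indices. For large $k$ they all violate (1.3) at iteration $k+2$, because $s^{k+1}=-x^{k+1}+o(E_{k+1})$.

These indices meet every group, including the one refreshed longest ago. Hence $a_{k+2}=p-1$ for all large $k$. ∎

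For $\beta=1$ and $\theta=10^{-8}$, part (b) applies when $n\ge133$. It gives the order $\tau_3\approx1.466$ in place of $\tau_2\approx1.618$. Part (c) shows that the safeguard alone is responsible for the loss. It also shows that, for tridiagonal problems, the conditional estimate $\tau_{p-1}$ of Theorem 2.1 is attained.

## 5. Concluding Remarks.

Without an assumption on the run, the r-order $\tau_p$ in Theorem 2.1 cannot be improved for any bandwidth or any fixed threshold. On semilinear problems satisfying Assumption 2.2, the assumption that yields $\tau_{p-1}$ conflicts with the dynamics of the update. The error concentrates on a number of components that does not grow with the dimension.

Some questions remain open. For an unperturbed problem, Theorem 3.5 gives one violation of (1.3), not infinitely many. The loss of order is proved for the family (4.1), whose third derivatives are graded; we have not shown that it occurs on every large semilinear problem. Finally, we have not determined whether $\tau_{p-1}$ is attained for $\beta\ge2$ when Li's assumption does hold.
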